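# A Short Proof of a Deterministic 8-Approximation for Connected Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Swamy and Kumar gave deterministic combinatorial algorithms with approximation ratios 8.55 for *Connected Facility Location* and 4.55 for its special case, the single-sink *rent-or-buy* problem. They also bounded the integrality gaps of the natural relaxation by 9 and 5.

We prove these guarantees, with smaller constants, by a different algorithm and a short analysis. The setting is the same: an undirected graph with arbitrary nonnegative edge costs, opening costs and demands. The algorithm is deterministic and solves no linear program. Its cost is within a factor of 8 of the relaxation, and within a factor of 4 for rent-or-buy. With the 1.55-approximate Steiner tree algorithm that Swamy and Kumar use, the ratios against the integer optimum are 7.55 and 3.55. The only results used without proof are Steiner tree guarantees that their proof also cites.

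**Keywords :** Approximation algorithms, Connected facility location, Rent-or-buy, Derandomization, Integrality gap.

## 1 Introduction

In the *Connected Facility Location* (ConFL) problem we choose facilities to serve a set of clients, and we must also pay for a network joining the chosen facilities. The input is a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, facilities $\mathcal F\subseteq V$ with opening costs $f_i\ge0$, clients $\mathcal D\subseteq V$ with demands $d_j\ge0$, and a number $M\ge1$. Write $c_{ij}$ for shortest-path distance, $c(j,F)=\min_{i\in F}c_{ij}$ and $f(F)=\sum_{i\in F}f_i$. The task is to find a nonempty set $F\subseteq\mathcal F$ and a tree $T$ containing $F$ that minimize
$$f(F)+\sum_{j\in\mathcal D}d_j\,c(j,F)+M\sum_{e\in T}c_e .$$
We denote the minimum by $OPT$.

**The Rent-or-Buy Problem.** This is the case in which $\mathcal F=V$, every opening cost is zero, and $F$ must contain a given sink. The edges of $T$ are bought, and each client rents a path to $T$.

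**Previous Work.** Gupta et al. [6] obtained a ratio of 10.66 for ConFL by LP rounding. Swamy & Kumar [13] used the primal-dual method to get $7+\rho_{ST}$ for ConFL and $3+\rho_{ST}$ for rent-or-buy, where $\rho_{ST}\le2$ is the ratio of a Steiner tree algorithm. Hasan, Jung & Chwa later reached 8.29 by LP rounding [8] and 6.55 by the primal-dual method [10].

A second line of work uses random sampling. Gupta, Kumar & Roughgarden [7] gave a very simple randomized $(2+\rho_{ST})$-approximation for rent-or-buy; their ratio for ConFL is 10.1. Eisenbrand, Grandoni, Rothvoß & Schäfer [3] solve an unconnected facility location problem, sample the clients, and open the facilities that serve the sample. Their *core detouring* analysis gives expected ratios of 4.00 for ConFL and 2.92 for rent-or-buy. Grandoni & Rothvoß [5] lowered the former to 3.19. The derandomizations in [14, 3, 15] first solve a linear relaxation, and use its solution to estimate the conditional expected cost of the Steiner tree.

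**Our Results.** We give a deterministic, combinatorial, polynomial-time algorithm whose cost is at most 8 times the value of the relaxation in [13], and at most 4 times that value for rent-or-buy (Theorem 3.4). With a $\rho_{ST}$-approximate Steiner tree algorithm, the ratios against $OPT$ are $6+\rho_{ST}$ and $2+\rho_{ST}$ (Theorem 3.5). This implies the guarantees of the main results of [13], namely Theorems 3.14 and 3.15 and their rent-or-buy counterparts 3.6 and 3.7, for arbitrary demands. A short refinement lowers 8 to 6.32.

Our aim is a simple proof, and the ratios in [3, 5] are smaller than ours. We do not treat the further results of [13] on $M=1$, $k$-medians and edge capacities.

**Our Techniques.** The outline of the algorithm comes from [3], which is the closest earlier work. Two observations shorten the proof.

The first bounds the assignment cost. Give each sampled client a radius equal to half the *extra* distance it would travel if it were left out of the sample. Adding two triangle inequalities shows that the resulting balls are disjoint, so any Steiner tree on the sample pays for the radii. This takes the place of core detouring, and it applies equally to fractional trees.

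The second removes the randomness. The bound on the Steiner cost depends only on the probability with which each individual client is sampled. If we preserve these probabilities while derandomizing, we never have to estimate the Steiner cost, and so there is no linear program to solve.

Compared with [13], we need no locations inside edges, no tentatively open facilities, no dependence relations between facilities or locations, and no repair of an infeasible dual solution. One argument covers both problems and all demands.

Several ingredients are borrowed, although we prove them here. Phase 1 and Lemma 3.1 are the greedy algorithm of Jain et al. [9] and its $(1,2)$ bifactor bound. Lemma 2.1 is the sampling bound of [7], in fractional form as in [14], and Lemma 2.2 is the standard moat-packing bound. Leaving one client out of a sample and charging to its nearest neighbor is how Shmoys & Talwar [12] analyze the a priori traveling salesman problem. Derandomizing by maintaining a distribution of small support is due to Buchbinder & Feldman [2]. To our knowledge, the new points are the choice of radii in Lemma 3.2 and the use of fixed marginals to avoid the linear program.

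## 2 A Linear Programming Relaxation

Throughout, $i$ denotes a facility and $j,k$ denote clients. We discard clients of zero demand, and write $n=|\mathcal D|$ and $a^+=\max(a,0)$.

We fix a facility $v$ that must be open. For rent-or-buy this is the sink; for ConFL we run the algorithm for every $v\in\mathcal F$ and keep the best result. The relaxation from [13], which we use only in the analysis, is

$$\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_j d_j\sum_i c_{ij}x_{ij}+M\sum_e c_ez_e&&&&\text{(LP)}\\
\text{s.t.}\quad&\sum_i x_{ij}\ge1&&\text{for all }j\\
&x_{ij}\le y_i&&\text{for all }i,j\\
&\sum_{i\in S}x_{ij}\le z(\delta(S))&&\text{for all }j\text{ and }S\subseteq V-v\\
&y_v=1,\qquad x,y,z\ge0 .
\end{aligned}$$

Here $z(\delta(S))$ is the sum of $z_e$ over the edges leaving $S$. Every solution, integer or fractional, pays exactly $f_v$ for $v$, so we may assume $f_v=0$. Fix *any* feasible solution $(x,y,z)$, and let $F^*,C^*,S^*$ be the three terms of its objective value, in order.

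For $A\subseteq\mathcal D$, the length of a cheapest fractional Steiner tree on $A\cup\{v\}$ is
$$\tau(A)=\min\Big\{\sum_e c_ez'_e\;:\;z'\ge0,\ \ z'(\delta(S))\ge1\text{ for all }S\subseteq V-v\text{ that meet }A\Big\}.$$
We use the following published result [1, 4]: *a deterministic combinatorial polynomial-time algorithm finds a tree containing $A\cup\{v\}$ of length at most $2\tau(A)$.* We also need one upper bound and one lower bound on $\tau$.

**Lemma 2.1** *Let $A$ be any random set of clients with $\Pr[j\in A]\le d_j/M$ for all $j$. Then $M\cdot\mathrm E[\tau(A)]\le C^*+S^*$. If $(x,y,z)$ is integral, the same holds with $\tau(A)$ replaced by the minimum length of a tree containing $A\cup\{v\}$.*

**Proof :** Obtain $z'$ from $z$ by adding $x_{ij}$ along a shortest $j$–$i$ path, for each $j\in A$ and each $i$. If $S\subseteq V-v$ contains some $j\in A$, then $z$ contributes at least $\sum_{i\in S}x_{ij}$ to $z'(\delta(S))$, and the paths contribute at least $\sum_{i\notin S}x_{ij}$. So $z'$ is feasible for $\tau(A)$, and
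$$M\cdot\mathrm E\Big[\sum_e c_ez'_e\Big]=S^*+M\sum_j\Pr[j\in A]\sum_i c_{ij}x_{ij}\le S^*+C^*.$$
If $(x,y,z)$ is integral then so is $z'$, and its support connects $A$ to $v$. ■

**Lemma 2.2** *Suppose that numbers $r_j$, $j\in A$, satisfy $0\le r_j\le c_{jv}$, and $r_j+r_k\le c_{jk}$ for $j\ne k$. Then $\sum_{j\in A}r_j\le\tau(A)$.*

**Proof :** Let $z'$ attain $\tau(A)$, and put $\phi_j(a)=(r_j-c_{ja})^+$ for $a\in V$. For $0\le s<r_j$, the ball $\{a:c_{ja}\le s\}$ contains $j$ but not $v$. Integrating its cut constraint over $s$ gives
$$r_j\le\sum_{e=ab}z'_e\,|\phi_j(a)-\phi_j(b)|.$$
It remains to show that $\sum_{j\in A}|\phi_j(a)-\phi_j(b)|\le c_e$ for each edge $e=ab$. At any vertex at most one $\phi_j$ is positive, so the sum has at most two nonzero terms. A single term is at most $c_e$ by the triangle inequality. If there are two, say with $\phi_j(a),\phi_k(b)>0$, they add up to $r_j+r_k-c_{ja}-c_{kb}\le c_{jk}-c_{ja}-c_{kb}\le c_e$. ■

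## 3 A Deterministic Approximation Algorithm

### 3.1 Algorithm Description

The algorithm first chooses a set $U$ of facilities, ignoring connectivity. It then constructs at most $n+1$ sets of clients, which together stand in for a random sample. Each set determines a subset of $U$ to open and connect, and we return the cheapest of these solutions.

**Phase 1.** Start with $U=\{v\}$, and raise a clock $t$ from $0$ to $\max_j c_{jv}$. At each moment the *bid* of client $j$ is $b_j=\min(t,c(j,U))$. Whenever the inequality
$$2\sum_j d_j(b_j-c_{ij})^+\le f_i\tag{1}$$
is tight for some $i\notin U$, add one such $i$ to $U$ and update the bids.

Bids start at zero, rise continuously with $t$, and can only fall when $U$ grows. For $i\in U$ the left side of (1) is zero. Hence (1) holds for every facility at every moment.

For the final set $U$, let $i(j)$ be a facility of $U$ nearest to $j$, and put $u_j=c(j,U)$ and $C_U=\sum_j d_ju_j$. For $A\subseteq\mathcal D$ define
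$$F_A=\{v\}\cup\{i(j):j\in A\},\qquad h(A)=\sum_j d_j\,c(j,F_A).$$
Thus $h(A)$ is the assignment cost if we open $F_A$.

**Phase 2.** For $q\in[0,1]^{\mathcal D}$, let $H(q)$ be the expectation of $h(A)$ when each $j$ is placed in $A$ independently with probability $q_j$. Note that $H$ is affine in each coordinate. Set
$$p_j=\frac{d_j}{d_j+M},\qquad\text{so that}\qquad Mp_j=d_j(1-p_j)\le d_j.\tag{2}$$

We keep a list of vectors with positive weights summing to 1. Initially it contains only $p$. For each client $j$ in turn, do the following.

1. Sort the vectors $q$ in the list by increasing slope $H(q|_{q_j=1})-H(q|_{q_j=0})$.
2. Cut the list into a first part of weight $p_j$ and a second part of weight $1-p_j$. If necessary, split one vector into two copies that share its weight.
3. Set $q_j=1$ throughout the first part and $q_j=0$ throughout the second.

We end with at most $n+1$ zero-one vectors, which we regard as sets of clients.

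**Phase 3.** For each set $A$ in the list, open $F_A$. Build a Steiner tree $T_A$ on $A\cup\{v\}$ using [1, 4], add a shortest path from each $j\in A$ to $i(j)$, and take a spanning tree of the union. Return the cheapest solution found.

**Running time.** Phase 1 makes fewer than $|\mathcal F|$ additions. Between additions, the left side of (1) is piecewise linear in $t$ with at most $2n$ breakpoints, so the next addition can be found by sorting.

To evaluate $H(q)$, fix $j$ and order the clients $k$ by increasing $c_{j\,i(k)}$. Client $k$ is the first member of $A$ with probability $q_k\prod_{l\text{ before }k}(1-q_l)$, and in that case $c(j,F_A)=\min(c_{jv},c_{j\,i(k)})$. If $A$ is empty, the distance is $c_{jv}$. Finally, each weight in the list lies in $(0,1]$ and is an integer combination of $1$ and the $p_j$, so it has polynomial size. The algorithm therefore runs in polynomial time.

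### 3.2 Analysis

**Lemma 3.1** $f(U)+2C_U\le F^*+4C^*$.

**Proof :** Let $\alpha_j$ be the first time at which $c(j,U)\le t$. During Phase 1, the quantity $f(U)+2\sum_j d_jb_j$ starts at zero. Adding $i$ to $U$ does not change it, since each $b_j$ drops by $(b_j-c_{ij})^+$ and (1) is tight. Between additions, $b_j$ grows at unit rate if $t<\alpha_j$ and is constant otherwise. At the end $b_j=u_j$, so
$$f(U)+2C_U=2\sum_j d_j\alpha_j .$$

Fix a facility $i$. Put $w_k=d_kx_{ik}\le d_ky_i$, $W=\sum_k w_k$ and $K=\sum_k w_kc_{ik}$. For a client $j$, consider the moment when the clock reaches $\alpha_j$, before any addition at that time. Every $k$ with $\alpha_k\ge\alpha_j$, including $j$, has $c(k,U)\ge\alpha_j$ and so bids $\alpha_j$. Every other $k$ bids at least $\alpha_j-c_{ij}-c_{ik}$, because $c(k,U)\ge c(j,U)-c_{jk}$. Multiplying (1) by $y_i/2$ thus gives
$$\tfrac12f_iy_i\;\ge\;\sum_k w_k(b_k-c_{ik})\;\ge\;W\alpha_j-K-\sum_{k:\,\alpha_k<\alpha_j}w_k(c_{ij}+c_{ik}).$$
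Multiply by $w_j$ and sum over $j$. Each unordered pair $\{j,k\}$ occurs at most once in the resulting double sum, which is therefore at most $\frac12\sum_{j,k}w_jw_k(c_{ij}+c_{ik})=WK$. Dividing by $W$, we get
$$\sum_j w_j\alpha_j\le\tfrac12f_iy_i+2K,$$
which also holds if $W=0$. Summing over $i$ and using $\sum_i x_{ij}\ge1$ gives $\sum_j d_j\alpha_j\le\frac12F^*+2C^*$. ■

The next lemma is the main step. It bounds what the clients lose when only a sampled part of $U$ is opened.

**Lemma 3.2** $H(p)\le C_U+2(C^*+S^*)$.

**Proof :** Let $R$ contain each $j$ independently with probability $p_j$, and define $r_j$ by
$$c(j,F_{R-j})=u_j+2r_j .$$
Since $v\in F_{R-j}\subseteq U$, we have $0\le r_j\le c_{jv}$. For distinct $j,k\in R$ we have $i(k)\in F_{R-j}$ and $i(j)\in F_{R-k}$, so
$$u_j+2r_j\le c_{jk}+u_k\qquad\text{and}\qquad u_k+2r_k\le c_{jk}+u_j .$$
Adding these gives $r_j+r_k\le c_{jk}$. By Lemma 2.2, $\sum_{j\in R}r_j\le\tau(R)$.

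The distance $c(j,F_R)$ equals $u_j$ if $j\in R$, and $u_j+2r_j$ otherwise. Moreover $r_j$ depends only on $R-j$, so it is independent of the event $j\in R$. Using (2),
$$H(p)-C_U=2\sum_j d_j(1-p_j)\,\mathrm E[r_j]=2M\sum_j p_j\,\mathrm E[r_j]=2M\cdot\mathrm E\Big[\sum_{j\in R}r_j\Big]\le2M\cdot\mathrm E[\tau(R)].$$
Now apply Lemma 2.1. ■

From here on, $A$ is a set drawn from the final list of Phase 2 according to the weights.

**Lemma 3.3** *$\Pr[j\in A]=p_j$ for every $j$, and $\mathrm E[h(A)]\le H(p)$.*

**Proof :** The step for client $j$ gives total weight $p_j$ to the vectors with $q_j=1$, and later steps preserve this.

Before that step, every vector has $q_j=p_j$. Let $\Delta_1$ and $\Delta_2$ be the weighted mean slopes of the first and second parts, so that $\Delta_1\le\Delta_2$. The step raises $q_j$ by $1-p_j$ on weight $p_j$, and lowers it by $p_j$ on weight $1-p_j$. So the weighted mean of $H$ over the list changes by $p_j(1-p_j)(\Delta_1-\Delta_2)\le0$. This mean starts at $H(p)$ and ends at $\mathrm E[h(A)]$. ■

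**Theorem 3.4** *The algorithm returns a solution of cost at most $F^*+8C^*+4S^*$. For rent-or-buy the cost is at most $4(C^*+S^*)$. Hence both the approximation ratio and the integrality gap of (LP) are at most 8 for ConFL, and at most 4 for rent-or-buy.*

**Proof :** The solution built from $A$ costs at most
$$f(U)+h(A)+M\sum_{j\in A}u_j+M\sum_{e\in T_A}c_e .$$
Take expectations, using Lemma 3.3. The second term contributes at most $C_U+2(C^*+S^*)$ by Lemma 3.2. The third contributes $\sum_j Mp_ju_j\le C_U$ by (2). The fourth contributes at most $2M\cdot\mathrm E[\tau(A)]\le2(C^*+S^*)$ by Lemma 2.1. So the cheapest solution costs at most
$$f(U)+2C_U+4(C^*+S^*).\tag{3}$$
Lemma 3.1 now gives the first bound. For rent-or-buy, Phase 1 adds every vertex to $U$ at time 0, so $f(U)=C_U=0$. For the last statement, take $(x,y,z)$ optimal for (LP). Its value is at most $OPT$ when $v$ is open in an optimal solution. ■

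**Theorem 3.5** *If Phase 3 builds $T_A$ with a $\rho_{ST}$-approximation algorithm for the Steiner tree problem, the cost is at most $(6+\rho_{ST})\cdot OPT$ for ConFL and $(2+\rho_{ST})\cdot OPT$ for rent-or-buy. The deterministic 1.55-approximation algorithm of [11] thus gives ratios 7.55 and 3.55.*

**Proof :** Let $(x,y,z)$ be an optimal integer solution. By the second part of Lemma 2.1, the fourth term above now contributes at most $\rho_{ST}(C^*+S^*)$. So (3) holds with $2+\rho_{ST}$ in place of 4, and we finish as before. ■

**Remark.** For Theorem 3.5 alone, fractional trees are unnecessary. Read $\tau(A)$ as the length of an optimal Steiner tree on $A\cup\{v\}$. Lemma 2.2 then follows by walking around this tree: with $r_v=0$, consecutive terminals $j,k$ are at distance at least $r_j+r_k$, and the walk has length $2\tau(A)$. The same walk shows that a minimum spanning tree in the shortest-path metric gives $\rho_{ST}=2$. So the ratios 8 and 4 need no cited result at all.

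### 3.3 Extensions and Refinements

**Scaling the Opening Costs.** The coefficient of $F^*$ in Theorem 3.4 is only 1, and the usual scaling argument (see [9]) makes use of this slack. Run Phase 1 with opening costs $\gamma f_i$, where $\gamma\ge1$.

**Theorem 3.6** *With $\gamma=6.32$, the algorithm of Section 3.1 returns a ConFL solution of cost at most 6.32 times the value of (LP).*

**Proof :** Lemma 3.1 now reads $\gamma f(U)+2C_U\le\gamma F^*+4C^*$. At the end of Phase 1 we have $b_j=u_j$, so multiplying (1) by $y_i$ gives $2\sum_j d_jx_{ij}(u_j-c_{ij})\le\gamma f_iy_i$. Summing over $i$ yields $2C_U\le\gamma F^*+2C^*$. Combining the two bounds with weights $1/\gamma$ and $1-1/\gamma$ gives
$$f(U)+2C_U\le\gamma F^*+(2+2/\gamma)C^*.$$
The proof of (3) is valid for any set of facilities $U$ containing $v$. So the cost is at most $\gamma F^*+(6+2/\gamma)C^*+4S^*$, and $6+2/6.32<6.32$. ■
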